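# Instance-Optimal Nyström Kernel Mean Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel mean embedding of $n$ samples can often be supported on far fewer landmarks without losing its $n^{-1/2}$ accuracy. Existing guarantees mostly depend on the spectrum of the covariance operator and are sharp only in the worst case. We study how many landmarks a *given* distribution needs, and give a selection rule that adapts to this number without tuning. For every bounded kernel and every distribution, the rule attains the $n^{-1/2}$ rate. Its number of landmarks is bounded by an average over scales of the number of bits needed to store the embeddings of nearby distributions, and a lower bound shows that its growth exponent is always locally minimax. For Gaussian, Matérn and other radial kernels on $\mathbb R^d$, and for every distribution, this exponent equals that of the best quadrature with free nodes and weights. Leverage scores lack this property: on a one-dimensional example they need polynomially more landmarks, however they are tuned.

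## 1. Introduction

Kernel mean embeddings turn probability distributions into vectors of a Hilbert space, and underlie both the maximum mean discrepancy (MMD) and kernel quadrature. Their empirical version involves all $n$ samples, which makes it costly to keep and to use. Chatalic et al. (2022) showed that projecting it on $m\ll n$ uniformly drawn landmarks preserves the $n^{-1/2}$ error, and asked whether other sampling strategies do better. Leverage scores do. When the effective dimension grows as $\lambda^{-\gamma}$, they reduce $m$ from $n^{1/(2-\gamma)}$ to $n^\gamma$, up to logarithms (Chatalic et al. 2023).

Such spectral rates cannot be improved for certain kernels and distributions. They do not say how many landmarks the distribution at hand requires, nor whether an efficient method can find that few.

We answer both questions. The governing quantity is the metric entropy of the embeddings of all bounded reweightings of the distribution, which can be polynomially smaller than the effective dimension. It is matched by a simple rule: keep a point with probability proportional to its *unsquared* distance to the span of the current landmarks. The rule decides by itself when to stop. For radial kernels we prove in addition that a distribution is about as hard to compress as all its reweightings together. The rule then competes with the best quadrature designed with full knowledge of that one distribution.

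Section 2 states the problem and reviews earlier work. Section 3 defines the estimator, and Section 4 gives the main results. Section 5 applies them to the MMD, and Section 6 compares sampling strategies on an example.

## 2. Mean embeddings estimation

Let $\rho$ be a probability measure on $\mathcal X$, and let $\phi:\mathcal X\to\mathcal H$ be a feature map with kernel $\kappa(x,y)=\langle\phi(x),\phi(y)\rangle$ and $\|\phi\|\le K$. Given $n\ge2$ i.i.d. samples $X_1,\dots,X_n$ from $\rho$, write
$$\mu=\mu(\rho)=\int\phi\,d\rho,\qquad \hat\mu=\frac1n\sum_{i=1}^n\phi(X_i),\qquad \varepsilon_n=\frac K{\sqrt n}.$$
Then $\mathbb E\|\mu-\hat\mu\|^2\le\varepsilon_n^2$.

### 2.1. Problem

We seek an estimator $\hat\mu_m=\sum_{j\le m}\alpha_j\phi(\tilde X_j)$ with error $O(\varepsilon_n)$ and with $m$ as small as possible for the unknown $\rho$. We use two benchmarks.

1. **Local minimax.** The number of landmarks needed by an estimator that must succeed on the set $\mathcal P(\rho)$ of probability measures $\rho'$ with $\frac12\rho\le\rho'\le\frac32\rho$.
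2. **Oracle.** The least number $m^*(\varepsilon)$ of atoms of a signed measure $\nu$ with $\|\mu(\rho)-\mu(\nu)\|\le\varepsilon$. The atoms may lie anywhere and may depend on $\rho$.

### 2.2. Related work

Earlier guarantees can be organized by the embeddings $\mu_g=\int g\phi\,d\rho$ that they control.

Ridge leverage scores (Bach 2017; Chatalic et al. 2023), determinantal sampling (Belhadji et al. 2019) and randomly pivoted Cholesky (Epperly and Moreno 2023) control all $g$ in the unit ball of $L^2(\rho)$. These embeddings form an ellipsoid, so the bounds are spectral. Bandoni et al. (2026) optimize the sampling density for a given target density and smoothness, and point out that leverage scores serve an $L^2$ criterion instead.

Greedy methods have been analyzed through the entropy of the symmetric convex hull of all features (Li and Siegel 2024; arXiv:2612.30488). This corresponds to an $L^1$ ball. It treats all distributions on a domain alike, and the entropy can be infinite on unbounded domains.

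We use the unit ball of $L^\infty(\rho)$, the smallest of the three, for which upper and lower bounds meet.

Several ingredients have precedents. Sampling by unsquared residuals was used for subspace approximation by Deshpande and Varadarajan (2007). The online acceptance test resembles those of Meyerson (2001), Engel et al. (2004) and Epperly and Moreno (2023). Comparing the projection with an unbiased element of the landmark span is the idea of Chatalic et al. (2022). Li and Siegel (2024) bound products of residuals by comparing volumes, and Lemma A.3 is close in spirit to Mourtada's (2023) link between intrinsic volumes and covering numbers. Writing a kernel as a square to obtain quadrature lower bounds goes back at least to Hinrichs et al. (2022).

## 3. The estimator

Put $N=\lfloor n/2\rfloor$, and draw thresholds $U_1,U_2,\dots$ independently and uniformly in $[0,K]$.

1. **First phase.** Let $V_0=\{0\}$. For $t=1,2,\dots$, keep $X_t$ if $\operatorname{dist}(\phi(X_t),V_{t-1})>U_t$. Let $m_t$ be the number of points kept so far and $V_t$ the span of their features. Stop at the first time $T\ge1$ such that
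$$T^2\ge N\max(m_T,1).\tag{1}$$
2. **Second phase.** For $t=T+1,\dots,2T$, keep $X_t$ if $\operatorname{dist}(\phi(X_t),V_T)>U_t$.

Since $m_t\le t$, we have $T\le N$, so the data suffice. The landmarks $\tilde X_1,\dots,\tilde X_m$ are all the points kept. Let $\mathcal H_m$ be the span of their features and $P_m$ the orthogonal projection onto it. The estimator is
$$\hat\mu_m=P_m\hat\mu .$$

**Computation.** As for uniform landmarks, the weights are $\alpha=\frac1nK_m^+K_{mn}1_n$. Here $K_m$ is the kernel matrix of the landmarks and $K_{mn}$ the kernel matrix between landmarks and data. Distances are obtained by forward substitution in a Cholesky factor. A point is discarded as soon as its distance to the span of the first few landmarks falls below its threshold.

**Complexity.** The method uses $O(n(m+1))$ kernel evaluations, and $O(m^2)$ memory besides the landmarks. In the polynomial regime of Corollary 4.1, where $\mathbb Em=O(M)$ with $M=n^{p/2}$, it takes $O(nM+M^3)$ arithmetic operations in expectation (Appendix E). This is the cost of the uniform Nyström estimator with $M$ landmarks.

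## 4. Theoretical analysis

### 4.1. Setting and notations

The following assumption holds throughout.

**Assumption 4.1.** *The real Hilbert space $\mathcal H$ is separable, $\phi$ is measurable, and $\sup_x\|\phi(x)\|\le K$.*

The letter $C$ denotes absolute constants. The covariance operator is $\Sigma=\int\phi\otimes\phi\,d\rho$. The leverage score is $\mathcal N_x(\lambda)=\langle\phi(x),(\Sigma+\lambda)^{-1}\phi(x)\rangle$, and its mean $\mathcal N(\lambda)$ is the effective dimension.

Our central object is the zonoid
$$Z=\{\mu_g:\ g\text{ measurable},\ |g|\le1\}.$$
It is totally bounded, since it lies in the image of the unit ball under $\Sigma^{1/2}$. Let $B(\varepsilon)$ be the binary logarithm of the least number of balls of radius $\varepsilon$ covering $Z$. Up to rounding, this is the number of bits needed to store an element of $Z$ within $\varepsilon$, even when the decoder knows $\kappa$ and $\rho$. Its average over smaller scales is
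$$\bar B(\varepsilon)=\Big(\frac1\varepsilon\int_0^\varepsilon\sqrt{B(u)}\,du\Big)^2\ \ge B(\varepsilon).$$

For a finite-dimensional subspace $V$, define
$$\mathcal E(V)=\sup_{z\in Z}\operatorname{dist}(z,V)=\sup_{f\perp V,\ \|f\|\le1}\int|\langle f,\phi(x)\rangle|\,d\rho(x).\tag{2}$$
Finally, let
$$v_j=\mathbb E\sqrt{\det\big(\kappa(X_a,X_b)\big)_{a,b\le j}},\qquad D(\varepsilon)=\min\{j\ge1:\ v_j^{1/j}\le\varepsilon\sqrt j\}.$$
Thus $v_j$ is the mean volume of the parallelepiped spanned by $j$ independent features. Since $v_j\le K^j$, the number $D(\varepsilon)$ is finite.

### 4.2. Error decomposition

Let $r(x)$ be the component of $\phi(x)$ orthogonal to $V_T$. For $T<t\le2T$, set $\xi_t=K\,r(X_t)/\|r(X_t)\|$ if $X_t$ is kept, and $\xi_t=0$ otherwise.

**Lemma 4.1 (Error decomposition).** *Almost surely,*
$$\|\mu-\hat\mu_m\|^2\le\|\mu-\hat\mu\|^2+\Big\|\int r\,d\rho-\frac1T\sum_{t=T+1}^{2T}\xi_t\Big\|^2.$$

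*Proof.* By orthogonality, the left side equals $\|P_m(\mu-\hat\mu)\|^2+\operatorname{dist}(\mu,\mathcal H_m)^2$. The vector $\mu-\int r\,d\rho$ lies in $V_T\subset\mathcal H_m$, and every $\xi_t$ lies in $\mathcal H_m$. $\square$

The last term is an importance sampling error, and the stopping rule (1) detects when it is of order $\varepsilon_n^2$.

### 4.3. Main result

**Theorem 4.1.** *For every $\phi$, $\rho$ and $n\ge2$, the estimator of Section 3 satisfies*
$$\mathbb E\|\mu-\hat\mu_m\|^2\le10\,\varepsilon_n^2,\qquad\mathbb E\,\mathcal E(\mathcal H_m)^2\le144\,\varepsilon_n^2,$$
*and, for $0<\delta<1$, $\|\mu-\hat\mu_m\|\le C\varepsilon_n\log(2/\delta)$ with probability at least $1-\delta$. Its number of landmarks satisfies*
$$\mathbb Em\le242\,D(\varepsilon_n)\le C\big(1+\bar B(\varepsilon_n)\big).$$

The zonoid of any $\rho'\in\mathcal P(\rho)$ lies in $\frac32Z$, so the last bound holds on all of $\mathcal P(\rho)$ up to a factor $9/4$. The next result is a converse. It applies to any estimator supported on the data, whatever its running time.

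**Theorem 4.2 (Lower bound).** *Let $0<\varepsilon\le K$ and let $m\ge0$ be an integer. Suppose that for every $\rho'\in\mathcal P(\rho)$, with probability at least $1/2$ over $n$ samples from $\rho'$, the embedding $\mu(\rho')$ is within $\varepsilon$ of the span of the features of some $m$ samples. Then*
$$m+1\ge\frac{B(13\varepsilon)}{C\log(nK/\varepsilon)}.$$

If $B(\varepsilon)=O(\varepsilon^{-p})$ with $p<2$, then $\bar B(\varepsilon)=O(\varepsilon^{-p})$. In all cases our estimator has $m\le n$. Hence, for every kernel and distribution, no estimator supported on the data attains error $O(\varepsilon_n)$ throughout $\mathcal P(\rho)$ with a smaller growth exponent $\limsup_n\log(1+m)/\log n$ than that of our expected count. Compared with binary codes and with arbitrary subspaces, polynomial rates match without a logarithm.

**Corollary 4.1 (Optimal rates).** *For $0<p<2$, the following are equivalent.*

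- *(a) $B(\varepsilon)=O(\varepsilon^{-p})$.*
- *(b) The estimator of Section 3 has $\mathbb Em=O(n^{p/2})$.*
- *(c) There are subspaces $V^\varepsilon$ of dimension $O(\varepsilon^{-p})$ with $\mathcal E(V^\varepsilon)\le\varepsilon$.*

The spectral rates follow as a special case, with no oversampling factor and no knowledge of the spectrum.

**Corollary 4.2.** *We always have $\mathbb Em\le C\big(1+\log\det(I+\Sigma/\varepsilon_n^2)\big)$. Moreover:*

- *if $\mathcal N(\lambda)\le c\lambda^{-\gamma}$ with $0<\gamma\le1$, then $\mathbb Em=O(n^\gamma)$;*
- *if $\mathcal N(\lambda)\le\log(1+c/\lambda)/\beta$, then $\mathbb Em=O(\log n)$.*

Under these two hypotheses, Chatalic et al. (2022) use about $n^{1/(2-\gamma)}\log n$ and $\sqrt n\log n$ landmarks.

No method can replace $\bar B$ by $B$ at a single scale. Take $\phi(x)=3\varepsilon e_0+e_x$ with orthonormal vectors $e_0,e_x$, and let $\rho$ be uniform on at least $4\varepsilon^{-2}$ points. Then $Z$ is within $\varepsilon/2$ of a segment of length $6\varepsilon$, so $B(\varepsilon)\le3$. Yet weights achieving error $\varepsilon$ have sum at least $2/3$ and Euclidean norm at most $3\varepsilon/2$. This forces $m\ge\varepsilon^{-2}/6$.

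### 4.4. Radial kernels

We now compare with the oracle, which only has to compress $\rho$ itself.

**Assumption 4.2.** *We have $\mathcal X=\mathbb R^d$ and $\kappa(x,y)=\int e^{-u|x-y|^2}d\eta(u)$, where $\eta$ is a probability measure on $(0,\infty)$ with $\int(u^a+u^{-a})\,d\eta<\infty$ for some $a>0$.*

This covers Gaussian, Laplacian, Matérn and inverse multiquadric kernels, and their finite mixtures. We take $K=1$. Nothing is assumed about $\rho$, which may be singular or have no moments.

**Theorem 4.3 (Oracle inequality).** *Under Assumption 4.2 there is a constant $A$, depending only on $d$ and $\eta$, such that for every $\rho$ and $0<\varepsilon\le1$,*
$$B(A\varepsilon)\le A\,m^*(\varepsilon)\log^{d+2}(e/\varepsilon).\tag{3}$$
*Consequently,*
$$\mathbb Em\le C+CA^3\Big(\frac1{\varepsilon_n}\int_0^{\varepsilon_n}\sqrt{m^*(u)\log^{d+2}(e/u)}\,du\Big)^2.\tag{4}$$
*In particular, $m^*(\varepsilon)=O(\varepsilon^{-p})$ implies $\mathbb Em=O(n^{p/2}\log^{d+2}n)$, and for every $\rho$,*
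$$\limsup_{n\to\infty}\frac{\log(1+\mathbb Em)}{\log n}=\limsup_{n\to\infty}\frac{\log(1+m^*(\varepsilon_n))}{\log n}.\tag{5}$$

In fixed dimension, neither knowing $\rho$ nor optimizing the positions of the nodes improves on the exponent of our rule.

## 5. Application: maximum mean discrepancy

Suppose we have $n$ samples from each of $\rho_1$ and $\rho_2$, with empirical embeddings $\hat\mu^{(1)}$ and $\hat\mu^{(2)}$. Choosing between the two $i$-th samples by a fair coin gives $n$ samples from $\rho=(\rho_1+\rho_2)/2$. We select landmarks from these and set $\widehat{\mathrm{MMD}}=\|P_m(\hat\mu^{(1)}-\hat\mu^{(2)})\|$.

**Corollary 5.1.** *With $\mathbb Em\le C(1+\bar B(\varepsilon_n))$ shared landmarks,*
$$\Big(\mathbb E\big|\widehat{\mathrm{MMD}}-\|\mu(\rho_1)-\mu(\rho_2)\|\big|^2\Big)^{1/2}\le26\,\varepsilon_n.$$

*Proof.* Since $\mu(\rho_1)-\mu(\rho_2)\in2Z$, the error is at most $2\mathcal E(\mathcal H_m)+\sum_k\|\hat\mu^{(k)}-\mu(\rho_k)\|$. Apply Theorem 4.1. $\square$

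The same landmarks serve supervised learning. By (2), replacing a predictor $f$ by $P_mf$ changes its risk under a 1-Lipschitz loss by at most $\|f\|\,\mathcal E(\mathcal H_m)$.

## 6. An example where leverage scores are suboptimal

Let $\rho$ be the standard Cauchy distribution on $\mathbb R$, and let $\kappa(x,y)=(1+|x-y|)e^{-|x-y|}$ be the Matérn-$3/2$ kernel. Let $d\pi_\lambda(x)=\mathcal N_x(\lambda)\,d\rho(x)/\mathcal N(\lambda)$ be the population leverage score distribution, and put $\pi_\infty=\rho$.

**Proposition 6.1.** *In this example $m^*(\varepsilon)\asymp\varepsilon^{-2/3}$ as $\varepsilon\to0$, and our estimator has $\mathbb Em=O(n^{1/3})$. In contrast, let $m\ge1$, $\lambda\in(0,\infty]$ and $L=\max(1,\lambda^{-1/2})$. Let $V$ be spanned by the features of a random finite set whose expected counting measure is at most $m\pi_\lambda$. Then, for an absolute $c>0$ and with probability at least $1/2$,*
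$$\operatorname{dist}(\mu,V)^2\ge c\max\big\{\min(1,L^2m^{-4}),\,(mL)^{-3/2}\big\}\ge c\,m^{-18/7}.$$

This covers $m$ draws from $\pi_\lambda$. It also covers the determinantal process with likelihood kernel $\kappa/\lambda$ relative to $\rho$, whose expected counting measure is $\mathcal N(\lambda)\pi_\lambda$. The proof shows that $\mathcal N(\lambda)\asymp L$ for $\lambda\le1$. The resulting comparison is as follows.

| Choice of landmarks | Number needed for error $O(n^{-1/2})$ |
|---|---|
| Uniform | $\Omega(n^{2/3})$ |
| Leverage scores at $\lambda=1/n$, or determinantal | $\Omega(n^{1/2})$ |
| Leverage scores at the best $\lambda$ | $\Omega(n^{7/18})$ |
| Section 3 | $O(n^{1/3})$ |
| Best nodes and weights | $\Theta(n^{1/3})$ |

## 7. Conclusion

The number of landmarks needed by a mean embedding is governed by the entropy of a zonoid, and sampling by unsquared distances adapts to it. The resulting exponent is locally minimax for all bounded kernels, and optimal for each individual distribution when the kernel is radial.

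At a fixed $n$, our upper and lower bounds differ by a logarithm and by the averaging over scales. The oracle inequality also deteriorates quickly with $d$. Whether an efficient method can compete with freely placed nodes in high dimension remains open.

## Structure of the Appendix

Appendix A proves Theorem 4.1 and its corollaries. Appendices B, C and D prove Theorem 4.2, Theorem 4.3 and Proposition 6.1. Appendix E bounds the running time.

## A. Proof of the main result

Extend $(X_t,U_t)$ to an infinite i.i.d. sequence with natural filtration $(\mathcal F_t)$. Then $T$ is a bounded stopping time. Write $R(V)=\int\operatorname{dist}(\phi(x),V)\,d\rho(x)$. For the first phase, continued indefinitely, put
$$p_t=R(V_t)/K,\qquad\Lambda_t=p_0+\dots+p_{t-1}.$$
Here $p_t$ is the conditional probability of keeping $X_{t+1}$. It is nonincreasing, so $tp_t\le\Lambda_t$.

### A.1. The error

**Lemma A.1.** *Let $\sigma^2=KR(V_T)/T$. Then $\mathbb E\sigma^2\le9\varepsilon_n^2$, and $\sigma^2\le6\varepsilon_n^2\log(2/\delta)$ with probability at least $1-\delta$.*

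*Proof.* The process $S_t=2^{-m_t}e^{\Lambda_t/2}$ is a supermartingale, because $e^{p/2}(1-p/2)\le1$. Thus $\mathbb ES_T\le1$, and
$$\Lambda_T=2\log S_T+2m_T\log2.\tag{6}$$
Using (1) and $N\ge n/3$,
$$\sigma^2\le\frac{K^2\Lambda_T}{T^2}\le\frac{3\varepsilon_n^2\,\Lambda_T}{\max(m_T,1)}\le3\varepsilon_n^2\,(2\log_+S_T+2\log2).$$
The first claim follows from $2\log_+s\le s$, and the second from Markov's inequality for $S_T$. $\square$

Given $\mathcal F_T$, the vectors $\xi_t$ are i.i.d. with norm at most $K$. Integrating over $U_t$ gives
$$\mathbb E[\xi_t\mid\mathcal F_T]=\int r\,d\rho,\qquad\mathbb E[\|\xi_t\|^2\mid\mathcal F_T]=T\sigma^2,\qquad\mathbb E\big[|\langle f,\xi_t\rangle|\,\big|\,\mathcal F_T\big]=\int|\langle f,r\rangle|\,d\rho.$$
Lemma 4.1 therefore yields $\mathbb E\|\mu-\hat\mu_m\|^2\le\varepsilon_n^2+\mathbb E\sigma^2\le10\varepsilon_n^2$.

We next use Bernstein's inequality in Hilbert spaces (Yurinsky 1995). The mean of $T$ i.i.d. vectors with norm at most $K$ and second moment $T\sigma^2$ deviates from its expectation by at most $C\big(K\log(2/\delta)/T+\sigma\sqrt{\log(2/\delta)}\big)$, with probability at least $1-\delta$. Apply this to the $\xi_t$, where $T\ge\sqrt N$, and likewise to $\hat\mu$. Lemma A.1 and a union bound give the high-probability claim.

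Finally, if $f\perp\mathcal H_m$, then $\langle f,\phi\rangle=\langle f,r\rangle$ and all $\langle f,\xi_t\rangle$ vanish. By (2),
$$\mathcal E(\mathcal H_m)\le\sup_{\|f\|\le1}\Big|\int|\langle f,r\rangle|\,d\rho-\frac1T\sum_t|\langle f,\xi_t\rangle|\Big|.$$
Condition on $\mathcal F_T$ and let $s_t$ be independent random signs. Symmetrization and the contraction principle (Ledoux and Talagrand 1991, Lemma 6.3 and Theorem 4.12) each cost a factor 2 in $L^2$. The conditional second moment is thus at most $16\,\mathbb E[\|T^{-1}\sum_ts_t\xi_t\|^2\mid\mathcal F_T]=16\sigma^2$. Hence $\mathbb E\,\mathcal E(\mathcal H_m)^2\le144\varepsilon_n^2$.

### A.2. The number of landmarks

The volume spanned by $y_1,\dots,y_j$ equals $\prod_i\operatorname{dist}(y_i,\operatorname{span}(y_1,\dots,y_{i-1}))$. It follows that $v_{i+j}\le v_iv_j$. So for every integer $l\ge1$ and $j=lD(\varepsilon)$,
$$v_j^{1/j}\le\varepsilon\sqrt{j/l},\qquad\text{and hence}\qquad D(\varepsilon/\sqrt l)\le lD(\varepsilon).\tag{7}$$

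**Lemma A.2.** *With $D=D(\varepsilon_n)$, we have $\Pr(m_T\ge lD)\le2^{-lD}$ for all integers $l\ge120$, and $\mathbb Em\le242D$.*

*Proof.* Suppose $m_T\ge j$, and let $t_1<\dots<t_j\le T$ be the first $j$ acceptance times. The first phase had not stopped at time $t_j-1$, so $t_j\le1+\sqrt{Nj}\le2\sqrt{nj}$.

For fixed times $t_1,\dots,t_j$, the event that they are the first $j$ acceptance times implies
$$U_{t_i}<\operatorname{dist}\big(\phi(X_{t_i}),\operatorname{span}(\phi(X_{t_1}),\dots,\phi(X_{t_{i-1}}))\big)\quad\text{for all }i\le j.$$
The latter event has probability exactly $v_j/K^j$. There are at most $(2e\sqrt{n/j})^j$ choices of times, so
$$\Pr(m_T\ge j)\le\Big(\frac{2e\,v_j^{1/j}}{\varepsilon_n\sqrt j}\Big)^j.$$
For $j=lD$, (7) bounds this by $(2e/\sqrt l)^{lD}$, which proves the tail bound. Therefore $\mathbb Em_T\le D\sum_{l\ge0}\Pr(m_T\ge lD)\le121D$.

The second phase keeps $\mathbb E[Tp_T]\le\mathbb E\Lambda_T$ points on average. Since $m_t-\Lambda_t$ is a martingale, $\mathbb E\Lambda_T=\mathbb Em_T$. $\square$

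### A.3. Volumes and entropy

**Lemma A.3.** *For all $j\ge1$ and $\varepsilon>0$,*
$$v_j^{1/j}\le C\,2^{B(\varepsilon)/j}\Big(\varepsilon\sqrt j+\int_0^\varepsilon\sqrt{B(u)}\,du\Big).$$

*Proof.* We may assume that $\mathcal H$ has finite dimension. Indeed, projecting $\phi$ on an increasing exhausting sequence of such subspaces does not increase $B$, and the corresponding $v_j$ converge by dominated convergence.

We use the following formula of Vitale (1991). For i.i.d. integrable vectors $Y,Y_1,\dots,Y_j$ in $\mathbb R^j$, the convex set with support function $\theta\mapsto\mathbb E|\langle\theta,Y\rangle|$ has volume $\frac{2^j}{j!}\mathbb E|\det(Y_1,\dots,Y_j)|$.

Let $G:\mathcal H\to\mathbb R^j$ be a standard Gaussian matrix. Let $\omega_j$ be the volume of the unit ball of $\mathbb R^j$, and $\chi_i$ the norm of a standard Gaussian vector in $\mathbb R^i$. By rotation invariance, $\mathbb E|\det(Gy_1,\dots,Gy_j)|$ is the volume spanned by the $y_i$ times
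$$\prod_{i\le j}\mathbb E\chi_i=j!\,\omega_j(2\pi)^{-j/2}.$$
Applying Vitale's formula to $Y=G\phi(X)$ and averaging over $G$ gives
$$\mathbb E\operatorname{vol}(GZ)=(2/\pi)^{j/2}\omega_jv_j.\tag{8}$$

We bound the left side by chaining. Put $u_i=2^{-i}\varepsilon$, fix a minimal $u_i$-cover of $Z$, and let $z_i$ be a center within $u_i$ of $z\in Z$. As $z$ varies, $z_i-z_{i-1}$ takes at most $4^{B(u_i)}$ values, each of norm at most $3u_i$. Let $W_i$ be the maximum of $|G(z_i-z_{i-1})|$, and let $W=\sum_{i\ge1}W_i$. Then $GZ$ is covered by $2^{B(\varepsilon)}$ balls of radius $W$. By (8),
$$v_j^{1/j}\le\sqrt{\pi/2}\;2^{B(\varepsilon)/j}\|W\|_{L^j}.$$

Take $q=2j+2B(u_i)$. Bounding the maximum by an $\ell^q$ sum and using $\|\chi_j\|_{L^q}\le\sqrt{j+q}$,
$$\|W_i\|_{L^j}\le\|W_i\|_{L^q}\le4^{B(u_i)/q}\,3u_i\sqrt{j+q}\le Cu_i\big(\sqrt j+\sqrt{B(u_i)}\big).$$
Sum over $i$, using $u_i\sqrt{B(u_i)}\le2\int_{u_{i+1}}^{u_i}\sqrt B$. $\square$

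If $\bar B(\varepsilon)<\infty$, take $j=\max(1,\lceil\bar B(\varepsilon)\rceil)$ in Lemma A.3. This gives $D(C\varepsilon)\le j$, and (7) then gives $D(\varepsilon)\le C(1+\bar B(\varepsilon))$. Together with Lemma A.2, this completes the proof of Theorem 4.1. $\square$

### A.4. Proofs of the corollaries

*Proof of Corollary 4.1.* Theorem 4.1 gives (a) ⇒ (b). By Markov's inequality, some outcome of the algorithm has both $m\le3\mathbb Em$ and $\mathcal E(\mathcal H_m)\le21\varepsilon_n$, which gives (b) ⇒ (c). Carl's inequality (Carl 1981; see Li and Siegel 2024, Lemma 2.2) states that a compact set with Kolmogorov widths $O(k^{-s})$ has dyadic entropy numbers $O(k^{-s})$. With $s=1/p$, this is (c) ⇒ (a). $\square$

*Proof of Corollary 4.2.* Let $\Gamma(\lambda)=\log\det(I+\Sigma/\lambda)=\int_\lambda^\infty\mathcal N(s)\,ds/s$. By the Cauchy–Binet formula, the expected Gram determinant of $j$ features is $j!\,e_j$, where $e_j$ is the $j$-th elementary symmetric function of the eigenvalues of $\Sigma$. Since $e_j\le\lambda^je^{\Gamma(\lambda)}$, Jensen's inequality gives
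$$v_j^{1/j}\le\sqrt{j\lambda}\;e^{\Gamma(\lambda)/(2j)}.$$
Taking $\lambda=\varepsilon_n^2$ and $j=\max(1,\lceil\Gamma(\lambda)\rceil)$, we get $D(\varepsilon_n)\le3j$ from (7). This proves the general bound and the polynomial case.

In the logarithmic case, $\Gamma(n^{-2})=O(\log^2n)$. Take $\lambda=n^{-2}$ and let $j$ be a large multiple of $\log n$. Then $v_j^{1/j}\le n^{-3/4}\sqrt j$, so $D(\varepsilon_n)\le j$ for large $n$. $\square$

## B. Proof of the lower bound

Choose a maximal family $\rho_1,\dots,\rho_M\in\mathcal P(\rho)$ whose embeddings are pairwise more than $3\varepsilon$ apart. Draw $Y_1,Y_2,\dots$ i.i.d. from $\rho$.

For each $l$, accepting $Y_i$ with probability $\frac23\frac{d\rho_l}{d\rho}(Y_i)$ produces i.i.d. samples from $\rho_l$. The first $n$ acceptances take $3n/2$ draws on average, so they occur within $6n$ draws with probability at least $3/4$. Hence, with probability at least $1/4$, $\mu(\rho_l)$ is within $\varepsilon$ of the span of $m$ of the vectors $\phi(Y_1),\dots,\phi(Y_{6n})$. Fix a realization for which this holds for at least $M/4$ indices $l$.

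There are at most $(6n)^m$ such spans. On each span, the projections of the embeddings assigned to it have norm at most $K$ and are more than $\varepsilon$ apart. A volume comparison gives
$$M\le4(6n)^m(1+2K/\varepsilon)^m.$$

Now let $|g|\le1$ and $a=\int g\,d\rho$. The measure $\rho'=(1+(g-a)/4)\rho$ belongs to $\mathcal P(\rho)$, and
$$\mu_g=a\mu+4(\mu(\rho')-\mu).$$
By maximality, $\mu(\rho')$ is within $3\varepsilon$ of some $\mu(\rho_l)$. Approximating $a\in[-1,1]$ within $\varepsilon/K$ shows that $2^{B(13\varepsilon)}\le M\lceil K/\varepsilon\rceil$. Taking logarithms proves Theorem 4.2. $\square$

## C. Radial kernels

In this section, implicit constants depend only on $d$ and $\eta$.

Let $\zeta$ be a feature map of $e^{-|x-y|^2/2}$. Then $\psi=\zeta\otimes\zeta$, with the Hilbert–Schmidt inner product, is a feature map of $e^{-|x-y|^2}$. Since $B$ and $m^*$ depend on $\phi$ only through $\kappa$, we may take $\phi(x)$ to be the vector-valued function $u\mapsto\psi(\sqrt u\,x)$ in $L^2(\eta)$.

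Fix $\nu$ with $m=m^*(\varepsilon)$ atoms and error at most $\varepsilon$. Then
$$\Delta(u)=\Big\|\int\psi(\sqrt u\,x)\,d(\rho-\nu)(x)\Big\|\qquad\text{satisfies}\qquad\int\Delta^2d\eta\le\varepsilon^2.$$

For $j\in\mathbb Z$, put $I_j=(4^{j-1},4^j]$ and consider the cubes $Q_k=2^{-j}(k+[0,1)^d)$, $k\in\mathbb Z^d$. If $u\in I_j$, $x\in Q_k$ and $y\in Q_l$, then
$$\sqrt u\,|x-y|\ge\tfrac12(|k-l|_\infty-1)_+,\qquad\text{and}\qquad\sqrt u\,|x-y|\le\sqrt d\ \text{ if }k=l.\tag{9}$$
Let $c_0=\frac12e^{-d/2}$, and choose an integer $b$ such that $\sum_{k\in b\mathbb Z^d\setminus\{0\}}e^{-(|k|_\infty-1)^2/8}\le c_0$. At each level $j$, call *heavy* the $b^dm$ cubes of largest $\rho$-mass, and call the others *light*.

**Lemma C.1.** *For $u\in I_j$, the light cubes of level $j$ satisfy $\sum_{Q\text{ light}}\rho(Q)^2\le b^dc_0^{-2}\Delta(u)^2$.*

*Proof.* Fix a coset of $b\mathbb Z^d$. List its cubes of positive mass so that their masses are $q_1\ge q_2\ge\cdots$. Let $z_i$ be the conditional mean of $\zeta(\sqrt u\,X)$ on the $i$-th cube. By (9), the Gram matrix of the $z_i$ has diagonal entries at least $2c_0$ and off-diagonal row sums at most $c_0$. Each of its finite principal submatrices thus has all eigenvalues at least $c_0$.

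By Jensen's inequality,
$$S:=\int\zeta(\sqrt u\,x)\otimes\zeta(\sqrt u\,x)\,d\rho(x)\succeq q_i\sum_{l\le i}z_l\otimes z_l .$$
So the $i$-th eigenvalue of $S$ is at least $c_0q_i$.

The operator defined in the same way from $\nu$ has rank at most $m$, and its Hilbert–Schmidt distance to $S$ is $\Delta(u)$. The Eckart–Young theorem gives $\Delta(u)^2\ge c_0^2\sum_{i>m}q_i^2$. Now sum over the $b^d$ cosets. The right side omits at most $b^dm$ cubes, so it dominates the sum over light cubes. $\square$

*Proof of Theorem 4.3.* Put $\ell=\log(e/\varepsilon)$. By the moment assumption there is $J\lesssim\ell$ such that $\eta$ gives mass at most $\varepsilon^2$ to the complement of $\bigcup_{|j|\le J}I_j$. For $|g|\le1$, we split the function $\mu_g(u)=\int g(x)\psi(\sqrt u\,x)\,d\rho(x)$ into three parts.

*Extreme scales.* The restriction of $\mu_g$ to that complement has norm at most $\varepsilon$.

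*Light cubes.* For $u\in I_j$, (9) bounds the squared norm of the integral over the light cubes by
$$\sum_{Q_k,Q_l\text{ light}}\rho(Q_k)\rho(Q_l)\,e^{-(|k-l|_\infty-1)_+^2/4}\lesssim\sum_{Q\text{ light}}\rho(Q)^2\lesssim\Delta(u)^2.$$
After integration in $u$, this part has norm $\lesssim\varepsilon$.

*Heavy cubes.* On a heavy cube $Q$ with corner $x_Q$, replace $x\mapsto\psi(\sqrt u\,x)$ by its Taylor polynomial of degree $s-1$ at $x_Q$. Differentiating the kernel shows that the $s$-th derivative of $\psi$ in a unit direction has squared norm $(2s)!/s!\le4^ss!$. By (9), the remainder has norm at most $(4d)^{s/2}/\sqrt{s!}$, which is at most $\varepsilon$ for some $s\lesssim\ell$. This part is therefore within $\varepsilon$ of the span $V$ of the functions
$$u\mapsto1_{I_j}(u)\,u^{|\alpha|/2}(\partial^\alpha\psi)(\sqrt u\,x_Q),\qquad|j|\le J,\quad Q\text{ heavy at level }j,\quad|\alpha|<s.$$

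The space $V$ does not depend on $g$. We have shown that $\mathcal E(V)\lesssim\varepsilon$, while $\dim V\le(2J+1)b^dm\,s^d\lesssim m\ell^{d+1}$. The projection of $Z$ lies in the unit ball of $V$, which is covered by $(3/\varepsilon)^{\dim V}$ balls of radius $\varepsilon$. This proves (3), and we may take $A\ge1$.

Inequality (4) follows from Theorem 4.1 and a change of variables. It gives the stated rate for $p<2$, while for $p\ge2$ it suffices that there are at most $n$ landmarks. This also proves "$\le$" in (5). Conversely, by Markov's inequality some outcome of the algorithm has at most $3\mathbb Em$ landmarks and error at most $6\varepsilon_n$. Thus $m^*(6\varepsilon_n)\le3\mathbb Em$, which proves "$\ge$". $\square$

## D. The example

The reproducing kernel Hilbert space is the Sobolev space $H^2(\mathbb R)$, with an equivalent norm. The density of $\rho$ is $w(x)\asymp\langle x\rangle^{-2}$, where $\langle x\rangle=1+|x|$. Implicit constants are absolute.

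**Upper bound.** Fix an integer $k\ge1$. For $-k\le i<k$, cut $[i,i+1]$ into $k_i=\lceil(k/\langle i\rangle)^{4/5}\rceil$ equal intervals. Let $V$ be spanned by the features of the $O(k)$ endpoints. A unit vector $f\perp V$ vanishes at these points, so $\sup_I|f|\le|I|^{3/2}\|f''\|_{L^2(I)}$ on each interval $I$. By Cauchy–Schwarz,
$$\Big(\int|f|\,d\rho\Big)^2\lesssim\sum_I\rho(I)^2|I|^3+\int_{|x|>k}w^2\lesssim\sum_i\langle i\rangle^{-4}k_i^{-4}+k^{-3}\lesssim k^{-3}.$$
Thus $\mathcal E(V)\lesssim k^{-3/2}$. This gives $m^*(\varepsilon)\lesssim\varepsilon^{-2/3}$, and Corollary 4.1 gives $\mathbb Em=O(n^{1/3})$.

**Empty intervals.** Suppose that $k$ disjoint intervals of length $h\le1$, on which $w\ge w_0$, contain at most $k/2$ landmarks in total. Let $f$ be a sum of smooth bumps of height one on $\lceil k/2\rceil$ empty intervals. It is orthogonal to the span $V$ of the landmark features, so
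$$\operatorname{dist}(\mu,V)^2\ge\frac{(\int f\,d\rho)^2}{\|f\|^2}\gtrsim\frac{(kw_0h)^2}{kh^{-3}}=kw_0^2h^5.\tag{10}$$
For any $m\ge1$ landmarks, the $2m$ unit intervals of $[2m,4m]$ give the bound $m^{-3}$. Hence $m^*(\varepsilon)\gtrsim\varepsilon^{-2/3}$ for small $\varepsilon$.

**Leverage scores.** We have
$$\mathcal N_x(\lambda)=\sup_{f\ne0}\frac{f(x)^2}{\int f^2d\rho+\lambda\|f\|^2}.$$
Let $\lambda\le1$ and $h=\min(1,\sqrt{\langle x\rangle/L})$. We claim that $\mathcal N_x(\lambda)\asymp h^3/\lambda$.

Since $w\lesssim\lambda h^{-4}$ on $[x-1,x+1]$, a bump of width $h$ gives the lower bound. For $\langle x\rangle>L$, the upper bound is $\mathcal N_x(\lambda)\le1/\lambda$. Otherwise $w\asymp\lambda h^{-4}$ on $[x-1,x+1]$, and the rescaled Sobolev inequality gives
$$f(x)^2\lesssim h^{-1}\int_x^{x+h}f^2+h^3\int_x^{x+h}(f'')^2\lesssim\frac{h^3}\lambda\Big(\int f^2d\rho+\lambda\|f\|^2\Big).$$

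It follows that $w(x)\mathcal N_x(\lambda)\asymp\min\{(L/\langle x\rangle)^{1/2},(L/\langle x\rangle)^2\}$ and $\mathcal N(\lambda)\asymp L$. The density of $\pi_\lambda$ is therefore $\lesssim\min(L^{-1/2},L\langle x\rangle^{-2})$. This also holds for $\lambda>1$, because then $\pi_\lambda\le2\rho$.

**Conclusion.** For a large constant $C$, consider two families of intervals:

- $[0,1]$ cut into $k=\lceil C(1+m/\sqrt L)\rceil$ equal parts;
- the unit intervals of $[k,2k]$, where $k=\lceil C\sqrt{mL}\rceil$.

Each family contains at most $k/4$ landmarks in expectation, so (10) applies to it with probability at least $1/2$. The first gives $k^{-4}\gtrsim\min(1,L^2m^{-4})$, and the second gives $k^{-3}\gtrsim(mL)^{-3/2}$. We use the family with the larger bound. The first bound is at least $m^{-18/7}$ when $L\ge m^{5/7}$, and the second is when $L\le m^{5/7}$. $\square$

## E. Running time

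Assume $B(\varepsilon)=O(\varepsilon^{-p})$ with $0<p<2$, and put $M=n^{p/2}$. We count exact arithmetic operations. Constants may depend on $\phi$, $\rho$ and $p$.

Continue the first phase indefinitely. Let $F_j$ be the span of the first $j$ kept features, and put $R_j=R(F_j)$, with $R_j=0$ if fewer than $j$ points are ever kept. When $R_j>0$, the next kept point has density $\operatorname{dist}(\phi(\cdot),F_j)/R_j$ with respect to $\rho$. Multiplying these densities gives $\mathbb E[R_0\cdots R_j]=v_{j+1}$. The sequence $R_j$ is nonincreasing and $R_0$ is deterministic. Lemma A.3 with $\varepsilon=(j+1)^{-1/p}$ therefore yields
$$\|R_j\|_{L^2}\le v_{j+1}^{1/(j+1)}\lesssim(j+1)^{1/2-1/p}.$$

The $(j+1)$-th step of a forward substitution costs $O(j+1)$. It is performed only if $\operatorname{dist}(\phi(X_t),F_j)>U_t$, which has conditional probability $R_j/K$. The expected cost of selection is thus at most a constant times
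$$\mathbb E\Big[T\Big(1+\sum_{j<m_T}(j+1)R_j\Big)\Big].$$

By (1), $T\le2\sqrt{n\max(m_T,1)}$. The tail bound of Lemma A.2 then gives $\mathbb E[T^21_{m_T>j}]\lesssim nMe^{-cj/M}$ for some $c>0$. By Cauchy–Schwarz and $\sqrt n=M^{1/p}$, the cost is
$$\lesssim\sqrt{nM}\sum_{j\ge0}(j+1)^{3/2-1/p}e^{-cj/(2M)}\lesssim M^3+\sqrt{nM}\log(2M)\lesssim M^3+nM.$$

The weights cost $O(nm+m^3)$. Given $\mathcal F_T$, the number of points kept in the second phase is binomial with mean at most $\Lambda_T$. Lemma A.2, identity (6) and $\mathbb ES_T\le1$ then give $\mathbb Em^3\lesssim M^3$. The total expected cost is $O(nM+M^3)$. $\square$
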